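# Top Instances Separate Soft Bags at Every Operating Point

Claude

*Autonomous unpublished manuscript*

## Abstract

The classification of soft bags by the mean of their $k$ largest instance scores is studied. Li and Vasconcelos (CVPR 2015) described the effect of $k$ through the expected score gap between a positive and a negative bag. Here, a theorem about the entire ROC curve is proved. For all separable sources, with no moment assumption, the curve is pointwise non-decreasing in $k$ up to the number of positive instances in a positive bag. Every $k$ from this number to the bag size is shown to be uniquely optimal for some problem. The two monotonicity claims of the earlier theorem are found to be false in general, and a necessary and sufficient condition is derived for each. For large bags, the scale of $k$ at which discrimination is lost is determined under a tail condition. Finally, the analysis is extended to arbitrary overlapping sources. After rectification of the scores, any increase of $k$ keeps all detections and turns a false-alarm rate $\alpha$ into at most $2\sqrt\alpha-\alpha$. The square root is optimal.

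## 1. Introduction

In multiple instance learning (MIL) [5], labels are given to *bags* of examples, and a classifier has to pool the evidence carried by the *instances* of each bag. The classical formulation forbids positive instances in negative bags. This is unrealistic for weakly annotated images, where a concept can be visible without being mentioned. The *soft bag* model of Li and Vasconcelos [17] only requires that negative bags have fewer positive instances than positive bags. A bag is then scored by the mean of its $k$ highest instance scores, and the central question is how performance depends on $k$.

The main theorem of [17] addresses this for separable sources, in terms of the *expected* difference between the scores of a positive and a negative bag. An expected difference does not control the probability of error, because the fluctuations of the scores also change with $k$. In fact, we give an example where the expected difference decreases at every step while the ranking of bags improves at every step.

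In this work, we compare ROC curves. The main result (Theorem 1) is that, for separable sources, one more top instance never hurts, at any false-alarm rate, as long as positive bags can supply it from the positive source. This holds for all score distributions, and for random bag sizes and compositions. It also identifies exactly which values of $k$ can be uniquely optimal. We then determine when the expectation claims of [17] are true (Theorem 2), locate the value of $k$ at which large bags become indistinguishable (Theorem 3), and remove the assumption of separable sources at a tight cost (Theorem 4).

## 2. Related Works

Top instance pooling interpolates between the maximum used by the MI-SVM [1] and the mean used by set kernels [11]. Count-based bag labels appear in [20], and sparse positive bags in [3]. The closest work is [17], whose model we adopt. Besides its theorem on expectations, it shows that $k=\mu$ (defined below) gives perfect separation when the margin is large relative to the spread of the positive scores. No such condition is needed here.

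Later theory has pursued other questions. [7] studied learnability when bags are distributions, [10] compared max and mean pooling through margins and gradients, and [13] considered the consistency of softmax pooling. In statistics, top-$k$ sums arise as selection differentials [4, 18] and rank truncated products [8], and the related detection of sparse mixtures against a clean null was analyzed in [6]. We are not aware of an earlier distribution-free ordering of the ROC curves of top-$k$ means.

Several of our tools are classical. The proof of Theorem 1 uses the sign-change argument for monotone likelihood ratios of Karlin and Rubin [14]. The top-$k$ mean need not have a monotone likelihood ratio. The new observation is that the *difference* of two consecutive rules changes sign along a statistic that does. The first condition of Theorem 2 is the decreasing mean residual life property of reliability theory, where characterizations of ageing classes through order statistics are well established [15]. Theorem 4 combines the variational formula for top-$k$ sums [19] with the Harris inequality [12, 9]. Two-sided estimates of *expected* top-$k$ sums through a deterministic threshold can be found in [16]. Our comparison is between tail probabilities, at the same level.

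## 3. Definitions

Let $f$ be a measurable instance score, not necessarily linear. We write $S^+$ and $S^-$ for the score of an instance from the positive and the negative source, and $b=\operatorname{ess\,sup}S^-$.

**Definition 1** (after [17]). *Fix integers $1\le\mu\le N$. A soft bag $B$ has $N_B\ge N$ instances, of which $N_B^+$ come from the positive source and the rest from the negative source. Given these numbers, the instances are independent. The positive bag $B_p$ has $N_p^+\ge\mu$ positive instances, and the negative bag $B_n$ has $N_n^+<\mu$. The two bags are independent. The problem is separable if $S^+\ge0\ge S^-$ almost surely.*

Sizes and counts may be random. The problem has *composition* $(n,p,N)$ if both bags have size $N$, $N_n^+=n$ and $N_p^+=p$, where $0\le n<p\le N$. In that case we take $\mu=p$. Any pair of score distributions is realized on the real line by $f(x)=x$, so all our examples have linear scores.

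Let $z_1\ge z_2\ge\cdots$ be the sorted scores of a bag, and
$$T_k(B)=z_1+\dots+z_k,\qquad D_k=T_k(B_p)-T_k(B_n).$$
The bag score of [17] is $T_k/k$, and its *expected separability* is $\Delta_k=\mathbb E[D_k]/k$.

**Definition 2.** *A top-$k$ rule declares a bag positive with probability $\phi=\mathbf 1\{T_k>\tau\}+\lambda\mathbf 1\{T_k=\tau\}$, where $\tau\in[-\infty,\infty]$ and $\lambda\in[0,1]$. The ROC curve and the ranking error are*
$$R_k(\alpha)=\sup\{\mathbb E\phi(B_p):\ \phi\text{ a top-}k\text{ rule},\ \mathbb E\phi(B_n)\le\alpha\},$$
$$\mathrm{err}_k=\mathbb P(D_k<0)+\tfrac12\mathbb P(D_k=0)=1-\int_0^1R_k(\alpha)\,d\alpha .$$

Finally, $q(u)=\inf\{t:\mathbb P(S^+>t)\le u\}$ is the upper quantile function of $S^+$. It is non-increasing and right-continuous, and $q(U)$ has the law of $S^+$ when $U$ is uniform on $(0,1)$. The $j$-th smallest of $m$ independent uniform variables is denoted $U_{j:m}$.

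## 4. Separability and the Number of Top Instances

For a separable problem of composition $(n,p,N)$, Theorem 1 of [17] asserts that

- **(A)** $0\le\Delta_k\le\Delta_{k+1}$ for $1\le k<n$;
- **(B)** $0\le\Delta_n\le\Delta_k$ for $1\le n<k\le p$;
- **(C)** $\Delta_N\to0$ as $N\to\infty$ with $p$ fixed.

We first replace (A) and (B) by a statement about error probabilities, then return to expectations, and finally refine (C).

### 4.1. Separability at Every Operating Point

**Theorem 1** (ROC separability).

1. *For every separable problem and every $\alpha\in[0,1]$,*
$$R_1(\alpha)\le R_2(\alpha)\le\dots\le R_\mu(\alpha).\tag{1}$$
2. *More generally, assume only that $b<\infty$. Let $K$ be the number of positive instances of $B_p$ with score at least $b$. For all $1\le k<N$ and $\alpha\in[0,1]$,*
$$R_{k+1}(\alpha)\ge R_k(\alpha)-\mathbb P(K\le k).\tag{2}$$
3. *Let $1\le n<p\le N$ and $1\le\kappa\le N$. There is a separable problem of composition $(n,p,N)$ for which $\kappa$ is the unique minimizer of $\mathrm{err}_k$ if and only if $\kappa\ge p$. The problem can be chosen with bounded scores and a positive margin.*

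*Proof:* Appendix A. The other theorems are proved in Appendices B–D.

The first statement implies that the ranking error is non-increasing on $1\le k\le\mu$. The same is true of the classification cost at the best threshold, for all class priors and error costs. A single chain covers the ranges of both (A) and (B). It also orders the values $n<k\le p$ among themselves, which (B) does not. If $S^+$ has no atoms, then $\mathrm{err}_1=n/(n+p)$ by symmetry, and hence
$$\mathrm{err}_k\le \frac n{n+p}\qquad(1\le k\le p).\tag{3}$$

The second statement allows heavy overlap between the sources. If $a=\mathbb P(S^+\ge b)$, then $K$ stochastically dominates a $\mathrm{Binomial}(\mu,a)$ variable. The Chernoff bound gives
$$R_\ell(\alpha)\ge R_k(\alpha)-(\ell-k)\exp(-a\mu/8)\qquad(k<\ell\le a\mu/2).$$

The third statement shows that (1) cannot be extended by even one step. Values $k<p$ can always be discarded, and no other value can be discarded without knowledge of the sources. In the synthetic experiments of [17], accuracy usually peaked *above* $p$, and the overlap of the Gaussian sources was offered as a possible cause. Theorem 1 shows that such peaks need no overlap.

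### 4.2. Separability in Expectation

Let $\bar S^\pm=\mathbb E[S^\pm]$, and define
$$C(u)=\frac1u\int_0^uq(v)\,dv,\qquad e(u)=C(u)-q(u).$$
These are the mean of the top fraction $u$ of the positive source, and its excess over the corresponding quantile.

**Theorem 2** (Exact conditions for expected separability). *Fix separable sources with finite mean scores.*

1. *For $1\le k\le n$,*
$$\Delta_k=\sum_{m=n+1}^p\frac1m\,\mathbb E\,e(U_{k+1:m}).\tag{4}$$
*Claim (A) holds for all compositions if and only if $e$ is non-decreasing.*
2. *Claim (B) holds for all compositions if and only if*
$$C(u)-\bar S^+\le(1-u)(\bar S^+-b)\quad\text{for all }u\in(0,1).\tag{5}$$
3. *The sequence $k\Delta_k$ is non-negative and non-decreasing, and*
$$\Delta_k\le(p-n)(\bar S^+-\bar S^-)/k,\tag{6}$$
*with equality at $k=N$.*

Thus (A) and (B), as stated in [17], require additional hypotheses. For a continuous distribution supported on an interval, the first condition says that the mean residual life of $S^+$ is non-increasing. This is true of the uniform scores used for illustration in [17]. For Pareto scores, $q(u)=u^{-1/\theta}$ with $\theta>1$, we have $e=q/(\theta-1)$, so $\Delta_k$ is strictly *decreasing* on $1\le k\le n$. Condition (5) fails whenever $S^+$ is unbounded. Claim (C) is correct, and (6) extends it from $k=N$ to every $k$, with a rate that does not depend on $N$.

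### 4.3. Large Bags

By (6), the expected separability vanishes whenever $k\to\infty$ with $p$ fixed. Discrimination survives much longer.

**Theorem 3** (Critical number of top instances). *Consider separable sources such that $S^+$ has no atoms. Assume that $b-S^-$ has a density that lies between $c_1y^{\gamma-1}$ and $c_2y^{\gamma-1}$ on $(0,\Lambda)$ and vanishes elsewhere, for constants $c_1,c_2,\gamma,\Lambda\in(0,\infty)$. Fix $n<p$. There is $\mathrm{err}_\infty\le n/(n+p)$ such that, as $N\to\infty$ with $p\le k=k(N)\le N$,*
$$\mathrm{err}_k\to\begin{cases}\mathrm{err}_\infty&\text{if }k/N^{2/(\gamma+2)}\to0,\\[2pt] 1/2&\text{if }k/N^{2/(\gamma+2)}\to\infty.\end{cases}$$

For uniform negative scores, the critical scale is $N^{2/3}$. Below it, every $k\ge p$ is asymptotically as good as $k=p$. Above it, ranking is at chance level, even when only a vanishing fraction of the bag is pooled.

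## 5. Classification with Arbitrary Sources

### 5.1. Failure of Plain Pooling

For arbitrary sources, (1) can fail badly. Take $n=0$, $p=N$, and $S^-$ uniform on $(0,1)$. Let $S^+$ equal $2$ with probability $\theta/N$ and be uniform on $(0,1)$ otherwise. The rule $T_1>1$ has no false alarms and misses with probability at most $\exp(-\theta)$. On the other hand, $T_N(B_p)$ can be coupled to a sum of $N$ uniform variables with mean absolute difference at most $2\theta$. By the central limit theorem, $\mathrm{err}_\mu=\mathrm{err}_N\to1/2$.

### 5.2. Rectified Scores

A single threshold repairs this. Let $T_\ell^{(t)}$ be the top-$\ell$ sum for the *rectified* score $\max(f,t)$.

A random vector is *associated* if any two bounded, coordinatewise non-decreasing functions of it have non-negative covariance. Independent variables are associated, and so are non-decreasing functions of them [12, 9]. In particular, the scores of a bag of fixed composition are associated, whatever the sources.

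**Theorem 4** (Monotonicity for arbitrary sources). *Assume that $B_n$ has a deterministic size and associated scores. Let $1\le k<N$, $\tau\in\mathbb R$, and $\alpha=\mathbb P(T_k(B_n)>\tau)$. There is $t\in\mathbb R$ such that, for every $\ell$ with $k\le\ell\le N$, the rule*
$$T^{(t)}_\ell(B)>\tau+(\ell-k)t\tag{7}$$
*accepts every bag with $T_k(B)>\tau$, and accepts $B_n$ with probability at most $2\sqrt\alpha-\alpha$.*

*The bound cannot be replaced by $c_k\alpha^\theta$, for any fixed $\theta>1/2$ and any constants $c_k$. This remains true if the scores are i.i.d. and the right side of (7) is chosen freely.*

Nothing is assumed about positive bags, and $\ell$ may be as large as $N$. In particular, whenever a rule $T_k>\tau$ has vanishing errors on bags of size $N$, so does mean pooling of suitably rectified scores. The collapse described by (C) and Theorem 3 is therefore a consequence of keeping the instance score fixed.

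## 6. An Exact Example

Take composition $(2,3,3)$ and $S^-=-1$. Let $S^+$ equal $65$ with probability $1/4$, and $1$ otherwise. The number of scores equal to $65$ has distribution $(27,27,9,1)/64$ in $B_p$ and $(9,6,1)/16$ in $B_n$. Enumeration gives Table 1.

**Table 1.** Expected separability and ranking error.

| $k$ | 1 | 2 | 3 |
|---|---|---|---|
| $\Delta_k$ | $9$ | $15/2$ | $6$ |
| $\mathrm{err}_k$ | $880/2048$ | $847/2048$ | $432/2048$ |

The scores are bounded and the margin is positive, yet both (A) and (B) fail. Maximizing the expected separability selects the worst $k$. The ranking error decreases, as Theorem 1 requires.

## 7. Conclusion

We have shown that, for separable sources, top instance classifiers are ordered by their ROC curves up to $k=\mu$, and in general no further. The analogous ordering of expected scores holds only under conditions on the sources, which were determined exactly. For arbitrary sources, rectification restores the ordering up to an unavoidable square root. All results concern a given instance score. The effect of learning it from finitely many bags is not addressed.

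## Supplementary Material

### A. Proof of Theorem 1

In a separable problem $b\le0\le S^+$, so $K=N_p^+\ge\mu$. Statement 1 therefore follows from statement 2.

**Statement 2.** Fix a top-$k$ rule $\phi$ with parameters $(\tau,\lambda)$. We construct a top-$(k+1)$ rule $\psi$ such that
$$\mathbb E\psi(B_n)\le\mathbb E\phi(B_n),\qquad \mathbb E\psi(B_p)\ge\mathbb E\phi(B_p)-\mathbb P(K\le k).\tag{8}$$
If $\tau$ is infinite or $\mathbb E\phi(B_n)=1$, a constant $\psi$ works. We exclude these cases.

Let $\mathcal A$ be the event that a bag has at least $k+1$ positive instances with score at least $b$. Almost surely,
$$z_{k+1}\ge b\ \text{ on }\mathcal A,\qquad z_{k+1}\le b\ \text{ off }\mathcal A.\tag{9}$$
For $B_p$, the complement of $\mathcal A$ has probability $\mathbb P(K\le k)$.

Suppose first that $N_n^+\le k$ almost surely. Give $\psi$ the parameters $(\tau+b,\lambda)$. By (9), $\psi\ge\phi$ on $\mathcal A$ and $\psi\le\phi$ off $\mathcal A$. Since $\mathcal A$ does not occur for $B_n$, (8) follows. From now on, assume $\mathbb P(N_n^+>k)>0$.

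*Step 1: one sign change.* Choose $\psi$ with parameters $(\tau',\lambda')$, where $\tau'$ is finite, such that $\mathbb E\psi(B_n)=\mathbb E\phi(B_n)$. A rate in $(0,1)$ is attained by randomizing at a quantile. If the rate is $0$, then $T_k(B_n)\le\tau$ almost surely, and one can take $\tau'=(k+1)\tau/k$ and $\lambda'=0$.

Put $\delta=\psi-\phi$ and $c=\tau'-\tau$. Then
$$T_{k+1}-\tau'=(T_k-\tau)+(z_{k+1}-c).$$
If $z_{k+1}>c$, then $\phi>0$ forces $\psi=1$. If $z_{k+1}<c$, then $\psi>0$ forces $\phi=1$. If $z_{k+1}=c$, then $\delta=(\lambda'-\lambda)\mathbf 1\{T_k=\tau\}$. Let $J=[c,\infty)$ if $\lambda'\ge\lambda$, and $J=(c,\infty)$ otherwise. We have shown that
$$\delta\ge0\ \text{ if }z_{k+1}\in J,\qquad\delta\le0\ \text{ if }z_{k+1}\notin J.\tag{10}$$

Since $\delta\ge-1$, (8) will follow from
$$\mathbb E[(\delta\mathbf 1_{\mathcal A})(B_p)]\ge0.\tag{11}$$
If $b\in J$, this is immediate from (9) and (10). Assume $b\notin J$. Then $\delta\le0$ off $\mathcal A$, and $\mathbb E\delta(B_n)=0$ gives
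$$\mathbb E[(\delta\mathbf 1_{\mathcal A})(B_n)]\ge0.\tag{12}$$

*Step 2: reduction to one variable.* Write the scores of the positive instances as $q(U_i)$, with independent uniform $U_i$. When $N_B^+>k$, let $V$ be the $(k+1)$-th smallest $U_i$. Put $a=\mathbb P(S^+\ge b)$. Up to a null set, $\mathcal A=\{N_B^+>k,\ V<a\}$. On this event, $z_1,\dots,z_{k+1}$ are the images under $q$ of the $k+1$ smallest $U_i$.

Given $N_B^+=m$ and $V=v$, the $k$ smallest $U_i$ are distributed as a sorted sample of $k$ independent uniform variables on $(0,v)$. This law does not depend on $m$. Hence, for $v<a$, the conditional mean of $\delta$ is a function $d(v)$ that is the same for both bags, and
$$\mathbb E[(\delta\mathbf 1_{\mathcal A})(B)]=\int_0^ad(v)g_B(v)\,dv,$$
where
$$g_B(v)=\sum_{m>k}\mathbb P(N_B^+=m)\,m\binom{m-1}{k}v^k(1-v)^{m-k-1}.$$
Since $z_{k+1}=q(v)$ is non-increasing in $v$, (10) provides $v_0\in[0,a]$ such that $d\ge0$ on $(0,v_0)$ and $d\le0$ on $(v_0,a)$.

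*Step 3: a monotone ratio.* Write $g_p,g_n$ for the functions of the two bags, and divide both by $v^k(1-v)^{\mu-k-1}$. Each becomes a non-negative combination of the powers $(1-v)^{m-\mu}$. The exponents are non-negative for $g_p$ and negative for $g_n$. Moreover, $g_n>0$ on $(0,1)$. Thus $r=g_p/g_n$ is non-increasing on $(0,1)$.

If $0<v_0<a$, then $d(v)(r(v)-r(v_0))\ge0$ on $(0,a)$, and (12) gives
$$\int_0^ad(v)g_p(v)\,dv\ \ge\ r(v_0)\int_0^ad(v)g_n(v)\,dv\ \ge\ 0 .$$
If $v_0=a$, then $d\ge0$. If $v_0=0$, then $d\le0$, and (12) forces $d=0$ almost everywhere. In all cases (11) holds.

**Statement 3.** If $\kappa<p$, then $\mathrm{err}_p\le\mathrm{err}_\kappa$ by (1), so $\kappa$ is not a unique minimizer. Now let $p\le\kappa\le N$.

Take $S^+$ uniform on $[1,A]$, with $A>p/n$. Let $W$ be the sum of the $p$ positive scores of $B_p$ minus the sum of the $n$ positive scores of $B_n$. It has a continuous density $h$ that is positive on $(p-nA,\,pA-n)$, and in particular at $0$. Fix $A$ so close to $p/n$ that $\rho=\mathbb P(W<0)<2^{-N-1}$.

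Let $L=2N(A+1)$ and $\varepsilon=\eta^{N-\kappa+1/2}$, where $\eta\downarrow0$. With probability $\eta$, set $S^-=-L$, and call this score *low*. Otherwise set $S^-=-\varepsilon U$, with $U$ uniform on $(0,1)$. The scores are bounded and the margin is $1$.

For $k\ge p$, all positive instances are among the top $k$. So $D_k-W$ depends only on the negative instances, and ties have probability zero. The top $k$ scores of a bag include a low score exactly when the bag has at least $j=N-k+1$ low scores. For a bag with $m$ positive instances, this has probability $\binom{N-m}{j}\eta^j+o(\eta^j)$. Let $\mathcal F$ be the event that this happens for neither bag. On $\mathcal F$ we have $D_k=W+\varepsilon Y_k$, with $|Y_k|\le N$. Set $Y_k=0$ off $\mathcal F$. The pair $(\mathbf 1_{\mathcal F},Y_k)$ is independent of $W$.

*Case $p\le k\le\kappa$.* Here $\mathbb P(\mathcal F^c)=O(\eta^{N-\kappa+1})=o(\varepsilon)$. With probability tending to one, there are no low scores at all. Using $\mathbb EU_{i:m}=i/(m+1)$, we obtain
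$$\mathbb EY_k\to y_k=\frac{(k-n)(k-n+1)}{2(N-n+1)}-\frac{(k-p)(k-p+1)}{2(N-p+1)} .$$
Therefore
$$\mathrm{err}_k=\mathbb P(W<-\varepsilon Y_k)+o(\varepsilon)=\rho-\varepsilon h(0)y_k+o(\varepsilon).$$
Now $y_p>0$ and, for $k<N$,
$$y_{k+1}-y_k=(N-k)\Big(\frac1{N-p+1}-\frac1{N-n+1}\Big)>0 .$$
For small $\eta$, it follows that $\rho>\mathrm{err}_p>\dots>\mathrm{err}_\kappa$.

*Case $k>\kappa$.* Here $1\le j\le N-\kappa\le N-p$, so $\varepsilon=o(\eta^j)$. If only $B_p$ has a low score among its top $k$, then $D_k\le NA-L+N<0$. If only $B_n$ has one, then similarly $D_k>0$. Both have one with probability $O(\eta^{2j})$. Given $\mathcal F$, the error is $\rho+O(\varepsilon)$. Hence
$$\mathrm{err}_k=\rho+\eta^j\Big[(1-\rho)\binom{N-p}{j}-\rho\binom{N-n}{j}\Big]+o(\eta^j).$$
The bracket is at least $1-\rho-2^N\rho>0$, so $\mathrm{err}_k>\rho$ for small $\eta$.

*Case $k<p$.* Since $z_p(B_p)\ge1$ and $z_p(B_n)\le0$, we have $D_{p-1}\le D_p-1$. By (1),
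$$\mathrm{err}_k\ge\mathrm{err}_{p-1}\ge\mathbb P(D_p<1)\to\mathbb P(W<1)>\rho .$$

Thus $\kappa$ is the unique minimizer for all small $\eta$. ∎

### B. Proof of Theorem 2

We begin with statement 3, which also gives the non-negativity in (A) and (B).

**Statement 3.** The value $\Delta_k$ depends only on the marginal laws of the bags. We may therefore obtain $B_p$ from $B_n$ by replacing $p-n$ negative instances with positive ones. No sorted score decreases, so every term of
$$k\Delta_k=\sum_{i\le k}\mathbb E[z_i(B_p)-z_i(B_n)]$$
is non-negative. At $k=N$, the sum equals $(p-n)(\bar S^+-\bar S^-)$.

**Statement 1.** Let $M_{k,m}$ be the expected mean of the top $k$ among $m$ independent copies of $S^+$. For $k\le n$, we have $\Delta_k=M_{k,p}-M_{k,n}$.

Let $m>k$, and delete one of the $m$ scores uniformly at random. The top-$k$ sum drops by $z_i-z_{k+1}$ if the deleted score has rank $i\le k$, and is unchanged otherwise. Given $U_{k+1:m}=u$, the mean of the top $k$ scores has expectation $C(u)$, and $z_{k+1}=q(u)$. Hence
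$$M_{k,m}-M_{k,m-1}=\frac1{km}\,\mathbb E\sum_{i\le k}(z_i-z_{k+1})=\frac1m\,\mathbb E\,e(U_{k+1:m}).$$
Summing over $m$ gives (4). If $e$ is non-decreasing, (A) follows from $U_{k+1:m}\le U_{k+2:m}$.

Conversely, apply (A) with $p=n+1=m$. By (4), $\mathbb E\,e(U_{j:m})$ is non-decreasing in $j$ for $2\le j\le m$. Let $u$ be a continuity point of $q$, and $j=\lceil um\rceil$. As $m\to\infty$, $U_{j:m}\to u$ in probability. Also $0\le e(v)\le\bar S^+/v$, and
$$\mathbb E\,U_{j:m}^{-2}=\frac{m(m-1)}{(j-1)(j-2)}$$
stays bounded. By uniform integrability, $\mathbb E\,e(U_{j:m})\to e(u)$. So $e$ is non-decreasing on a dense set, and hence everywhere by right-continuity.

**Statement 2.** Let $1\le n<k\le p$, and let $w_k$ be the expected mean of $z_{n+1},\dots,z_k$ in $B_p$. The top $k$ scores of $B_n$ consist of its $n$ positive scores and its $k-n$ largest negative scores. Each of the latter is at most $b$, and its mean tends to $b$ as $N\to\infty$, by monotone convergence. Thus
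$$k\Delta_k\ge nM_{n,p}+(k-n)w_k-n\bar S^+-(k-n)b .$$
Since $\Delta_n=M_{n,p}-\bar S^+$, this reads
$$k(\Delta_k-\Delta_n)\ge(k-n)\,\big(w_k-M_{n,p}+\bar S^+-b\big),$$
with equality in the limit $N\to\infty$. The smallest $w_k$ is $w_p$, and $p\bar S^+=nM_{n,p}+(p-n)w_p$. It follows that (B) holds for all compositions if and only if
$$M_{n,p}-\bar S^+\le(1-n/p)(\bar S^+-b)\quad\text{for all }1\le n<p.\tag{13}$$

For any $t$, the top-$n$ sum of $p$ scores is at most $nt+\sum_i(z_i-t)_+$. Taking expectations with $t=q(n/p)$ gives $M_{n,p}\le C(n/p)$. So (5) implies (13). Conversely, $M_{n,p}=\mathbb E\,C(U_{n+1:p})$, where $C$ is continuous and non-negative. If $p\to\infty$ and $n/p\to u$, Fatou's lemma gives $\liminf M_{n,p}\ge C(u)$. So (13) implies (5). ∎

### C. Proof of Theorem 3

Call $Y=b-S^-$ the *deficit* of a negative instance, and write $Y_{j:r}$ for the $j$-th smallest of $r$ independent deficits. Below, $c$ and $c'$ are positive constants that do not depend on $N$ or $k$.

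The $u$-quantile of $Y$ lies between $cu^{1/\gamma}$ and $c'u^{1/\gamma}$. For an integer $s\ge2/\gamma$, the beta moment formula gives $\mathbb EU_{j:r}^s\le(sj/r)^s$. By Jensen's inequality,
$$\mathbb E\,Y_{j:r}^2\le c'(j/r)^{2/\gamma}.\tag{14}$$

Let $Z_p$ be the sum of the $k-p$ smallest deficits of $B_p$, and $Z_n$ the sum of the $k-n$ smallest deficits of $B_n$. Let $W$ be the sum of $S^+-b$ over the positive instances of $B_p$, minus the same sum for $B_n$. The law of $W$ has no atoms and does not depend on $N$ or $k$.

Add $p-n$ fresh deficits to those of $B_p$, and let $Z_n'$ be the sum of the $k-n$ smallest in the enlarged sample. Then $Z_n'$ is an independent copy of $Z_n$, and
$$D_k=W+(Z_n-Z_n')+(Z_n'-Z_p),\qquad 0\le Z_n'-Z_p\le(p-n)\Lambda.\tag{15}$$
The lower bound holds because $Z_n'$ includes at least $k-p$ of the original deficits. The upper bound follows by selecting the deficits in $Z_p$ together with the fresh ones.

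*Below the critical scale.* Here $k=o(N)$. Selecting only original deficits gives $Z_n'-Z_p\le(p-n)Y_{k-n:N-p}$, which tends to zero in probability by (14).

The Efron–Stein inequality [2, Theorem 3.1] states that, for a square-integrable function $Z$ of independent variables, $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z^{(i)})^2$ whenever $Z^{(i)}$ is a function of all the variables but the $i$-th. Put $j=k-n$, and let $Z^{(i)}$ be the sum of the $j$ smallest deficits of $B_n$ after deletion of the $i$-th. At most $j$ deletions change the sum, each by at most $Y_{j+1:N-n}$. By (14),
$$\operatorname{Var}Z_n\le c'k(k/N)^{2/\gamma}=c'(k^{\gamma+2}/N^2)^{1/\gamma}\to0 .$$
Hence $D_k-W\to0$ in probability, and $\mathrm{err}_k\to\mathrm{err}_\infty:=\mathbb P(W<0)$. Taking $k=p$ and using (3) shows that $\mathrm{err}_\infty\le n/(n+p)$.

*Above the critical scale.* Now $j=k-n\to\infty$. Condition on $Y_{j:N-n}=y$. The $j-1$ smaller deficits, divided by $y$, form an i.i.d. sample on $(0,1)$ with density at least $(c_1/c_2)\gamma s^{\gamma-1}$. Their variance is therefore bounded below, uniformly in $y$. By the Berry–Esseen theorem, the conditional probability that $Z_n$ lies in any given interval of length $2L$ is at most
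$$c'\Big(\frac{L}{y\sqrt j}+\frac1{\sqrt j}\Big).$$
With probability tending to one, $U_{j:N-n}\ge j/(2N)$, and then
$$y\sqrt j\ge c\,(j^{\gamma+2}/N^2)^{1/(2\gamma)}\to\infty .$$
Consequently $|Z_n-Z_n'|\to\infty$ in probability. This difference is symmetric, and the other two terms of (15) are bounded in probability. Hence $\mathrm{err}_k\to1/2$. ∎

### D. Proof of Theorem 4

**Upper bound.** Following [19], define
$$G_t(B)=kt+\sum_{i=1}^{N_B}(z_i-t)_+ .$$
For $k\le\ell\le N$,
$$T_k\ \le\ kt+\sum_{i\le\ell}(z_i-t)_+\ =\ T_\ell^{(t)}-(\ell-k)t\ \le\ G_t .$$
So, for any $t$, the rule (7) accepts every bag with $T_k>\tau$. It remains to find $t$ with $\mathbb P(G_t(B_n)>\tau)\le2\sqrt\alpha-\alpha$. We may assume $\alpha<1$.

The function $t\mapsto G_t$ is convex and attains its minimum $T_k$ at $t=z_k$. It tends to infinity in both directions, because $0<k<N_B$. Thus
$$I=\{t:G_t(B_n)\le\tau\}$$
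is a compact interval, which is empty exactly when $T_k(B_n)>\tau$. With $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$, put
$$F(t)=\mathbb P(\sup I<t),\qquad H(t)=\mathbb P(\inf I>t).$$
Raising a score shrinks $I$, so both events are increasing. Their intersection is $\{I=\emptyset\}$, and their union is $\{t\notin I\}$. Association and inclusion–exclusion give
$$F(t)H(t)\le\alpha,\qquad\mathbb P(G_t(B_n)>\tau)=F(t)+H(t)-\alpha.\tag{16}$$

The function $F$ is non-decreasing and left-continuous, with limit $1$ at $+\infty$. The function $H$ is non-increasing and right-continuous, with limit $1$ at $-\infty$. The set $\{t:F(t)\le\sqrt\alpha\}$ is bounded above. It is non-empty because, by (16), it contains every $t$ with $H(t)>\sqrt\alpha$. Let $t^*$ be its supremum.

Left-continuity gives $F(t^*)\le\sqrt\alpha$. For $t>t^*$ we have $F(t)>\sqrt\alpha$, and hence $H(t)\le\sqrt\alpha$. Right-continuity then gives $H(t^*)\le\sqrt\alpha$. By (16), $t^*$ has the required property.

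**Optimality.** Take $f(x)=x$, bags of size $N=\ell=k+1$, and $\tau=k$. Let the scores of $B_n$ be i.i.d., equal to $1$ with probability $\eta$, to $2$ with probability $\eta^{k+1}$, and to $0$ otherwise. The event $T_k>k$ requires either two scores equal to $2$, or one score equal to $2$ and at least $k-1$ equal to $1$. So $\alpha=O(\eta^{2k})$ as $\eta\downarrow0$.

Consider any rule $T^{(t)}_{k+1}>\tau'$ that accepts every bag with $T_k>k$.

If $t>1$, it accepts the bag whose scores all equal $t$. This bag minimizes $T^{(t)}_{k+1}$, so the rule accepts all bags.

If $t\le1$, it accepts the bag with $k$ scores equal to $1+\varepsilon$ and one equal to $t$, for every $\varepsilon>0$. Hence $\tau'\le k+t$. When $t<1$, the rule therefore accepts the bag whose scores all equal $1$. When $t=1$, it accepts every bag that contains a score equal to $2$.

In each case, the false-alarm rate is at least $\eta^{k+1}$. Given $\theta>1/2$, choose $k$ with $2k\theta>k+1$. Then $\eta^{k+1}/\alpha^\theta\to\infty$ as $\eta\downarrow0$. ∎
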